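\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inner}[1]{\langle#1\rangle}
\newcommand{\target}{\nu_*}
\newcommand{\id}{\mathrm{I}}
\newcommand{\Con}{\mathsf{C}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\title{Contraction of Langevin Monte Carlo under Common Noise:\\ The Critical Moment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study two runs of Langevin Monte Carlo (LMC), or of the Langevin diffusion,
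that share their noise and start from different points. When the potential $f$
is strongly dissipative with constants $m$ and $b$, the runs are known to come
within a distance of order $\sqrt{b/m}$. We ask when this residual can be
removed. If $\nabla f$ is within $G$ of an $m$-strongly monotone map, we prove
that for even $p$ the $p$-th moment of the distance contracts at rate
$(p-\frac12)m-(p-\frac12)^2G^2$ for the diffusion, and at any smaller rate for
LMC with a small step size and a uniformly continuous Hessian. The rate involves
neither the dimension nor the smoothness constant, and the Hessian may have
large negative eigenvalues at most points. The resulting threshold is sharp: the
supremum of the orders $p$ at which all such potentials contract is
$m/G^2+\frac12+\mathcal{O}(G^2/m)$. For general strongly dissipative potentials
with condition number $\kappa$, we obtain contraction whenever
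$pb\min\{\kappa,\,d\log^2(4\kappa)\}$ is below an absolute constant. For
$b\lesssim1/(\kappa^2\log(4\kappa))$, the mean-square bound for LMC is free of
the dimension in its prefactor and step size as well.
\end{abstract}

\section{Introduction}\label{sec:intro}
Let $\target\propto e^{-f}$ be a target distribution on $\R^d$. We consider two
copies of the Langevin Monte Carlo (LMC) algorithm,
\begin{equation}\label{eq:lmc}
x_{k+1}=x_k-\eta\nabla f(x_k)+\sqrt{2\eta}\,W_k,\qquad
x'_{k+1}=x'_k-\eta\nabla f(x'_k)+\sqrt{2\eta}\,W_k,
\end{equation}
which use the same step size $\eta$ and the same independent standard Gaussian
vectors $W_k$. Their continuous-time counterparts are two solutions $z_t,z'_t$ of
\begin{equation}\label{eq:sde}
dz_t=-\nabla f(z_t)\,dt+\sqrt2\,dB_t
\end{equation}
driven by one Brownian motion. This is the synchronous coupling. It is what one
observes when a sampler is rerun with the same random seed, and it governs the
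derivative of the output with respect to the initial point.

Erdogdu, Hosseinzadeh and Zhang \cite{EHZ} analyze LMC in Chi-squared and
R\'enyi divergence under the strong dissipativity condition
$\inner{x-y,\nabla f(x)-\nabla f(y)}\ge m\norm{x-y}^2-b$. Their analysis uses
this condition through the semi-contraction inequality \cite[Lemma~10]{EHZ}
\begin{equation}\label{eq:semi}
\norm{z_t-z'_t}\le e^{-mt}\norm{z_0-z'_0}+\sqrt{b/m},
\end{equation}
and its discrete analogue. Inequality \eqref{eq:semi} holds for every
realization of the noise. A bound of that kind needs a residual, because for any
$b>0$ the potential can have several local minima. Our question is whether the
residual survives averaging over the noise. We say that the diffusion has
property $\Con(p,\gamma)$ if
\begin{equation}\label{eq:contract}
\E\norm{z_t-z'_t}^p\le C(x,y)\,e^{-\gamma t}\norm{x-y}^p
\quad\text{for all } t\ge0,\ z_0=x,\ z'_0=y,
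\end{equation}
with a locally bounded function $C$. For LMC the definition is the same, with
$t=k\eta$. If \eqref{eq:contract} holds for some $\gamma>0$, the process
\emph{contracts in $L^p$}. In that case the two copies also merge almost surely,
by the Borel--Cantelli lemma. For $b=0$ there is contraction for every $p$.
\emph{Which orders $p$ remain when $b>0$?}

Our contributions are the following.
\begin{itemize}[noitemsep,leftmargin=.5cm]
\item Suppose that $\nabla f$ is within $G$ of an $m$-strongly monotone map, as
it is for the perturbed potentials in \cite[Section~4.1]{EHZ}. For even $p$, we
prove $\Con(p,\gamma_p)$ for the diffusion with
\begin{equation}\label{eq:gamma}
\gamma_p=\big(p-\tfrac12\big)m-\big(p-\tfrac12\big)^2G^2 ,
\end{equation}
in every dimension and for every smoothness constant. If the Hessian is
uniformly continuous, LMC attains any smaller rate once $\eta$ is small.
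\item We show that the critical order for this class is
$m/G^2+\frac12+\mathcal{O}(G^2/m)$. Mean-square contraction always holds when
$G^2/m<2/3$, and it can fail when $G^2/m\ge3/4$.
\item Every smooth strongly dissipative potential belongs to this class with
$G^2/m=2(\kappa-1)b$, where $\kappa$ is the condition number. For fixed
$\kappa\ge8$ and small $b$, the critical order is thus $\Theta(1/b)$, uniformly
in the dimension. A second argument replaces the factor $\kappa$ by
$d\log^2(4\kappa)$.
\item For $b\lesssim1/(\kappa^2\log(4\kappa))$ and $\eta\lesssim m/L^2$, where
$L$ is the smoothness constant, we prove
$\E\norm{x_k-x_k'}^2\le2e^{-mk\eta}\norm{x_0-x_0'}^2$ under first-order
smoothness alone.
\end{itemize}

Section~\ref{sec:motive} motivates the analysis and states its two main lemmas.
Section~\ref{sec:main} contains the results, Section~\ref{sec:examples} gives
examples, and Section~\ref{sec:con} lists what remains open. The longer proofs
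are in the Appendix.

\medskip
\noindent\textbf{Related work.}
The closest results are due to Monmarch\'e. In \cite{Mon23}, the synchronous
coupling is shown to contract in $L^p$ when the drift is contractive outside a
ball and the diffusivity is large. The later work \cite{Mon26} covers
non-elliptic processes, identifies the Lyapunov exponent that decides
contraction, and also gives negative results. Flandoli, Gess and Scheutzow
\cite{FGS17} give qualitative criteria for the merging of trajectories. The
condition in \cite{Mon23} and the large-noise criterion in \cite{FGS17} use a
scalar lower bound on the curvature. Section~\ref{sec:motive} shows that such a
bound cannot yield \eqref{eq:gamma}. For bounded measurable drifts, moments of
the derivative of the flow are bounded on finite time intervals in \cite{MNP15},
with dimension-dependent constants. Contraction of the \emph{laws} in
Wasserstein distance is known without smallness conditions \cite{Ebe16,UFI26},
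but it gives no upper bound for a prescribed coupling.

Our analysis uses several classical ideas. Growth rates of moments of linear
random systems are studied in \cite{Arn84}, and closed equations for tensor
moments go back to dynamo theory \cite{Kaz68}. For $p=1$, the quadratic form
below is that of the Witten Laplacian on one-forms \cite{HS94}.
Lemma~\ref{lem:monotone} combines Minty's correspondence \cite{Min62} with a
standard use of Kirszbraun's theorem. The regularization in
Lemma~\ref{lem:entropic} is modeled on the entropic barrier \cite{BE15}.

\medskip
\noindent\textbf{Notation.}
For vectors, matrices and tensors, $\norm{\cdot}$ is the Euclidean norm of the
entries, and $\norm{\cdot}_{\rm op}$ is the operator norm. We write
$\norm{u}_f^2=\int\norm{u}^2e^{-f}$. For a vector field $u$, we denote its
Jacobian by $\nabla u$, and set
\[
\delta_fu=\inner{\nabla f,u}-\nabla\cdot u,\qquad
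Q_f(u)=\int\inner{u,\nabla^2f\,u}\,e^{-f}.
\]
Thus $\int\inner{u,\nabla g}e^{-f}=\int g\,\delta_fu\,e^{-f}$ for compactly
supported $u$. We write $\osc h=\sup h-\inf h$, and $\E_x$ for expectation when
the process starts at $x$. The transition operator of LMC is $P$.

\section{Tensor Moment Analysis: Motivation and Assumptions}\label{sec:motive}
Suppose that $f$ is $C^2$, and let $M=\id-\eta\nabla^2f$. The derivative of
$x_k$ with respect to $x_0$ is $J_k=M(x_{k-1})\cdots M(x_0)$. For the diffusion,
the derivative solves $\dot J_t=-\nabla^2f(z_t)J_t$ with $J_0=\id$. Integrating
along the segment between the initial points gives
\begin{equation}\label{eq:segment}
\E\norm{x_k-x_k'}^p\le\int_0^1\E_{y+sv}\norm{J_kv}^p\,ds,\qquad
x_0=x,\ x_0'=y,\ v=x-y,
\end{equation}
and likewise in continuous time. When $p$ is even, $\E_x\norm{J_kv}^p$ is a
homogeneous polynomial in $v$. It therefore equals
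$\inner{S_k(x),v^{\otimes p}}$ for a unique symmetric $p$-tensor $S_k(x)$. By
the Markov property,
\begin{equation}\label{eq:recursion}
S_{k+1}=M^{\otimes p}\,PS_k,\qquad \norm{S_0}\le\norm{\id^{\otimes p/2}}=d^{p/4}.
\end{equation}
Here $P$ smooths the tensor field, while the Hessian acts once on each of its
$p$ indices. The competition between these effects is measured by
\begin{equation}\label{eq:Gamma}
\Gamma(f,p)=\inf\big\{\norm{\nabla u}_f^2+p\,Q_f(u):\
u\in C_c^\infty(\R^d;\R^d),\ \norm{u}_f=1\big\}.
\end{equation}
We will estimate this quantity using the classical Bochner identity.

\begin{lemma}\label{lem:bochner}
For $f\in C^2$ and $u\in C_c^\infty(\R^d;\R^d)$,
\[
\norm{\nabla u}_f^2+Q_f(u)=\norm{\delta_fu}_f^2+\tfrac12\norm{\nabla u-\nabla u^\top}_f^2 .
\]
\end{lemma}
\begin{proof}
We have $\partial_j\delta_fu=\inner{\nabla\partial_jf,u}+\delta_f(\partial_ju)$.
Integrating by parts twice,
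\[
\norm{\delta_fu}_f^2=\int\inner{u,\nabla\delta_fu}e^{-f}
=Q_f(u)+\int\tr\big((\nabla u)^2\big)e^{-f}.
\]
It remains to use $\tr(A^2)=\norm{A}^2-\frac12\norm{A-A^\top}^2$.
\end{proof}

\noindent\textbf{Motivating Example.}
Let $d\ge2$, $\omega>0$ and
\begin{equation}\label{eq:cos}
f(x)=\frac m2\norm{x}^2+\frac{G}{\omega\sqrt d}\sum_{i=1}^d\cos(\omega x_i).
\end{equation}
The second term is $G$-Lipschitz for every $\omega$. The smallest eigenvalue of
the Hessian is $\lambda_{\min}(x)=m-G\omega d^{-1/2}\max_i\cos(\omega x_i)$. As
$\omega\to\infty$, the phases $\omega x_i$ become independent and uniform modulo
$2\pi$ under $\target$, so $\int\lambda_{\min}\,d\target\to-\infty$. By the
ergodic theorem, the right side of the usual estimate
$\norm{J_t}_{\rm op}\le\exp(-\int_0^t\lambda_{\min}(z_s)ds)$ then grows at an
arbitrarily large exponential rate, however small $G>0$ is. This estimate treats
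$J_tv$ as if it always pointed in the worst direction. But the worst direction
changes on the length scale $1/\omega$, and in \eqref{eq:Gamma} a field that
follows it pays through $\norm{\nabla u}_f^2$. Theorem~\ref{thm:main} gives a
rate for \eqref{eq:cos} that is independent of $\omega$ and $d$.

\medskip
We work with two assumptions. The first is that of \cite{EHZ}.

\begin{assumption}\label{as:diss}
The gradient $\nabla f$ is $L$-Lipschitz, and for some $m>0$, $b\ge0$ and all $x,y$,
\[
\inner{x-y,\nabla f(x)-\nabla f(y)}\ge m\norm{x-y}^2-b .
\]
We set $\kappa=L/m\ge1$ and $\ell=\log(4\kappa)$.
\end{assumption}

\begin{assumption}\label{as:pert}
The gradient $\nabla f$ is $L$-Lipschitz, and for some $m>0$, $G\ge0$ there is a
map $w:\R^d\to\R^d$ such that for all $x,y$,
\[
\inner{x-y,w(x)-w(y)}\ge m\norm{x-y}^2,\qquad \norm{\nabla f(x)-w(x)}\le G .
\]
\end{assumption}

Assumption~\ref{as:pert} implies Assumption~\ref{as:diss} with the constants
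\begin{equation}\label{eq:convert}
m'\in(0,m)\ \text{ arbitrary},\qquad b=G^2/(m-m'),
\end{equation}
because $ms^2-2Gs\ge m's^2-G^2/(m-m')$. A converse is given in
Lemma~\ref{lem:monotone}. A monotone map is continuous almost everywhere, so $w$
can be mollified. Both assumptions are preserved, with the same constants, when
$f$ is mollified.

\medskip
\noindent\textbf{First step.} We bound the quadratic form \eqref{eq:Gamma}.

\begin{lemma}\label{lem:coercive}
If $f\in C^2$ satisfies Assumption~\ref{as:pert}, then
$\Gamma(f,p)\ge\gamma_p$ for every real $p\ge1$.
\end{lemma}
\begin{proof}
Mollifying $w$ increases $G$ by an arbitrarily small amount, since $\nabla f$ is
Lipschitz. We may therefore assume that $r=\nabla f-w$ is $C^1$. Let
$\norm{u}_f=1$. Since
$\inner{u,\nabla r\,u}=\inner{u,\nabla\inner{r,u}}-\inner{r,\nabla u\,u}$,
integration by parts gives
\[
Q_f(u)\ge m+\int\big(\inner{r,u}\,\delta_fu-\inner{r,\nabla u\,u}\big)e^{-f}
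\ge m-G\big(\norm{\delta_fu}_f+\norm{\nabla u}_f\big).
\]
Put $a=p-\frac12$. We apply Lemma~\ref{lem:bochner} to $\frac12Q_f(u)$ and the
last bound to $aQ_f(u)$:
\begin{align*}
\norm{\nabla u}_f^2+pQ_f(u)
&\ge\tfrac12\norm{\nabla u}_f^2+\tfrac12\norm{\delta_fu}_f^2
+am-aG\big(\norm{\delta_fu}_f+\norm{\nabla u}_f\big)\\
&\ge am-a^2G^2 ,
\end{align*}
where the last step uses $\frac12s^2-aGs\ge-\frac12a^2G^2$ twice.
\end{proof}

\noindent\textbf{Second step.} We turn the bound on the form into contraction.
Since LMC does not preserve $\target$, we iterate \eqref{eq:recursion} in the
norm of the slightly wider weight $e^{-\theta f}$, with $\theta<1$.

\begin{lemma}\label{lem:transfer}
Let $p\ge2$ be even. Suppose that $f$ satisfies Assumption~\ref{as:diss}, that
$\nabla^2f$ is uniformly continuous, and that
$\liminf_{\theta\uparrow1}\Gamma(\theta f,p/\theta^2)\ge\gamma$ for some
$\gamma\in\R$.
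\begin{enumerate}[noitemsep,label=(\alph*)]
\item For every $\gamma'<\gamma$, LMC satisfies $\Con(p,\gamma')$ for all
sufficiently small $\eta$.
\item The diffusion satisfies
\begin{equation}\label{eq:L2}
\Big\|\sup_{\norm{v}=1}\E_x\norm{J_tv}^p\Big\|_{L^2(\target)}\le d^{p/4}e^{-\gamma t},
\end{equation}
and it satisfies $\Con(p,\gamma)$ with
\begin{equation}\label{eq:prefactor}
C(x,y)=e^{p+|\gamma|/L}\,d^{p/4}\max_{x'\in[x,y]}
\Big(\int e^{-2L\norm{x'-z}^2}\target(dz)\Big)^{-1/2}.
\end{equation}
\end{enumerate}
\end{lemma}
The proof is given in Appendix~\ref{app:main}.

\section{Main Results}\label{sec:main}
We first treat Assumption~\ref{as:pert}, for which the answer is sharp, and then
extend it to Assumption~\ref{as:diss}.

\begin{theorem}\label{thm:main}
Let $f$ satisfy Assumption~\ref{as:pert}, and let $p\ge2$ be even. Then the
diffusion satisfies $\Con(p,\gamma_p)$ with
$\gamma_p=(p-\frac12)m-(p-\frac12)^2G^2$ and the prefactor
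\eqref{eq:prefactor}. If moreover $\nabla^2f$ is uniformly continuous and
$\gamma'<\gamma_p$, then LMC satisfies $\Con(p,\gamma')$ for all sufficiently
small $\eta$.

For real $p\ge2$, both properties hold with $\gamma_p-G^2$ in place of
$\gamma_p$ (and a different prefactor).
\end{theorem}

The dimension and the smoothness enter only the prefactor and the admissible
step size. For deterministic initial points, \eqref{eq:prefactor} can be
exponentially large in $d$. For $z_0\sim\rho$ and smooth $f$, the bound
\eqref{eq:L2} and the Cauchy--Schwarz inequality give
$\E\norm{J_tv}^p\le d^{p/4}(1+\chi^2(\rho|\target))^{1/2}e^{-\gamma_pt}\norm{v}^p$.
The prefactor is thus polynomial for a start that is warm in Chi-squared
divergence.

The range of $p$ in Theorem~\ref{thm:main} is essentially the largest possible,
already in one dimension.

\begin{theorem}\label{thm:lower}
Let $m,G>0$ and $p\ge1$ satisfy $\gamma_p+G^2/4\le0$. For small $\epsilon>0$,
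the potential
\begin{equation}\label{eq:kink}
f(x)=\tfrac m2x^2-G\sqrt{x^2+\epsilon^2},\qquad x\in\R,
\end{equation}
satisfies Assumption~\ref{as:pert}, and $\Con(p,0)$ fails for the diffusion and
for LMC with every sufficiently small step size.
\end{theorem}

\begin{corollary}\label{cor:critical}
Let $p_*(\beta)$ be the supremum of those $p$ for which the diffusion contracts
in $L^p$ for every potential, in every dimension, that satisfies
Assumption~\ref{as:pert} with $G^2/m=\beta$. For $0<\beta\le1/3$,
\[
\frac1\beta+\frac12-2\beta\ \le\ p_*(\beta)\ \le\ \frac1\beta+\frac12+\frac\beta4 .
\]
Contraction in $L^2$ holds throughout the class if $\beta<2/3$, and does not if
$\beta\ge3/4$.
\end{corollary}
\begin{proof}
With $a=p-\frac12$ we have $\gamma_p/m=a(1-a\beta)$. At $a=1/\beta-2\beta$, we
have $p\ge2$ and $(\gamma_p-G^2)/m=\beta(1-4\beta^2)>0$. For
$a\ge1/\beta+\beta/4$, we have $\gamma_p/m\le-\beta/4$. Finally,
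$\gamma_2/m=\frac32-\frac94\beta$ is positive for $\beta<2/3$, and is at most
$-\beta/4$ for $\beta\ge3/4$.
\end{proof}

\subsection{Extending contraction to all strongly dissipative potentials}
The next lemma shows that the two assumptions describe the same potentials, and
that the dimension plays no role in passing between them.

\begin{lemma}\label{lem:monotone}
Assumption~\ref{as:diss} implies Assumption~\ref{as:pert} with the same $m$ and
$G^2=2b(L-m)$.
\end{lemma}

\begin{theorem}\label{thm:diss}
Let $f$ satisfy Assumption~\ref{as:diss} and let $p\ge2$ be even. The diffusion
satisfies $\Con(p,\gamma)$
\begin{enumerate}[noitemsep,label=(\roman*)]
\item with $\gamma=(p-\frac12)\,m\,\big(1-(2p-1)(\kappa-1)b\big)$, and
\item with $\gamma=pm/8$, provided that $pb\,\ell(d+\ell)\le c$ for an absolute
constant $c>0$.
\end{enumerate}
If $\nabla^2f$ is uniformly continuous, then in both cases LMC attains any
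smaller rate for all sufficiently small $\eta$.

Conversely, for every $b\in(0,1]$ there is a one-dimensional potential
satisfying Assumption~\ref{as:diss} with $\kappa=8$, for which the diffusion
violates $\Con(p,0)$ for every $p\ge170/b$.
\end{theorem}

In particular, the residual in \eqref{eq:semi} disappears in mean square as soon
as $3(\kappa-1)b<1$. In a fixed dimension, it is enough that
$b\lesssim1/\log^2(4\kappa)$. Some bound on $b$ is needed for contraction in
$L^2$: by Theorem~\ref{thm:lower} and \eqref{eq:convert}, it can fail for every
$b>3/4$.

The step size in the results above is not explicit. For smaller $b$, a direct
argument gives a bound in which every constant is explicit and free of the
dimension.

\begin{theorem}\label{thm:explicit}
Let $f$ satisfy Assumption~\ref{as:diss}, and suppose that
\[
b\le\frac1{400\,\kappa^2\log(4\kappa)},\qquad \eta\le\frac m{100L^2}.
\]
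Then $\E\norm{x_k-x'_k}^2\le2e^{-mk\eta}\norm{x_0-x'_0}^2$ for all $k$ and all
$x_0,x_0'\in\R^d$.
\end{theorem}

No continuity of the Hessian is needed here. Up to the constant, the condition
on $\eta$ is the one in the discrete semi-contraction inequality of \cite{EHZ}.

\section{Examples}\label{sec:examples}
\textbf{Ex 1: Lipschitz perturbations.}
Let $f=f_{\rm sc}+f_{\rm p}$ have a Lipschitz gradient, where $f_{\rm sc}$ is
differentiable and $m$-strongly convex, and $\norm{\nabla f_{\rm p}}\le G$.
Assumption~\ref{as:pert} holds with $w=\nabla f_{\rm sc}$. If $G^2<2m/3$, the
diffusion contracts in mean square at rate $\frac32m-\frac94G^2$. Neither the
conditioning of $f_{\rm sc}$ nor the size of $\nabla^2f_{\rm p}$ affects this
rate. This covers \eqref{eq:cos}.

\medskip
\noindent\textbf{Ex 2: Tempered Student's t-regression.}
For data $(v_i,y_i)$ with $\norm{v_i}\le1$ and a scale $s>0$, let
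\[
f(x)=\frac sn\sum_{i=1}^n\log\Big(1+\frac{(y_i-\inner{v_i,x})^2}{s^2}\Big)+\frac\alpha2\norm{x}^2 .
\]
The loss $t\mapsto s\log(1+t^2/s^2)$ is $1$-Lipschitz, while its second
derivative reaches $-1/(4s)$. Hence the Hessian of $f$ can be very negative for
small $s$. Theorem~\ref{thm:main} gives contraction in $L^p$ for every even
$p<\alpha+\frac12$, for all $s$ and all data.

\medskip
\noindent\textbf{Ex 3: Gaussian mixtures.}
For the equal mixture of $\mathcal N(\pm a,\id)$ we have
$\nabla f(x)=x-a\tanh\inner{a,x}$, so that $m=1$ and $G=\norm{a}$. The condition
$\norm{a}^2<2/3$ then only covers mixtures that are already log-concave. Our
results are informative for rough non-convexity, and not for well separated
modes.

\section{Conclusion}\label{sec:con}
We showed that averaging over the noise turns semi-contraction into contraction
when $b$ is small. For gradients within a bounded distance of a strongly
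monotone map, we found the critical moment up to a vanishing error. The
following questions are not settled here.
\begin{itemize}[noitemsep,leftmargin=.3in]
\item Under Assumption~\ref{as:diss} alone, our sufficient condition on $pb$
contains the factor $\min\{\kappa,\ell(d+\ell)\}$, and our counterexamples do
not. We do not know whether $b\le c$, for an absolute constant $c$, implies
contraction in $L^2$.
\item We do not know whether the prefactor and the step size can be made free of
the dimension in the whole range of Theorem~\ref{thm:main}.
\item Theorem~\ref{thm:lower} concerns moments of the Jacobian. It does not
exclude almost sure merging beyond the threshold.
\end{itemize}

\appendix
\section{Proofs of the Main Results}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:transfer}]
Fix $\theta\in(0,1)$ and write $\Gamma_\theta=\Gamma(\theta f,p/\theta^2)$. This
is finite because the Hessian is bounded. The weight $e^{-\theta f}$ is
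integrable because $f$ grows quadratically. All error terms below refer to
$\eta\to0$ with $\theta$ fixed, and are uniform in $k$.

For bounded measurable $g$, let $\bar g(y)=\E g(y+\sqrt{2\eta}W)$, with $W$
standard Gaussian. Then
$\sqrt{2\eta}\,\nabla\bar g(y)=\E[g(y+\sqrt{2\eta}W)W]$, and Bessel's inequality
gives $\bar g(y)^2+2\eta\norm{\nabla\bar g(y)}^2\le\E g(y+\sqrt{2\eta}W)^2$.
Since $Pg(x)=\bar g(x-\eta\nabla f(x))$, we obtain
\[
(Pg)^2+\frac{2\eta}{(1+\eta L)^2}\norm{\nabla Pg}^2\le P(g^2).
\]
Let $U=PS_k$. We apply this to every entry of $S_k$, integrate against
$e^{-\theta f}$, and use Lemma~\ref{lem:weight}:
\begin{equation}\label{eq:smooth}
\norm{U}_{\theta f}^2+\frac{2\eta}{(1+\eta L)^2}\norm{\nabla U}_{\theta f}^2
\le\big(1+4(1-\theta)Ld\,\eta+o(\eta)\big)\norm{S_k}_{\theta f}^2 .
\end{equation}

For a multi-index $I$ of length $p-1$, let $U_I$ be the vector field obtained by
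fixing the last $p-1$ indices of $U$. Expanding $(M^2)^{\otimes p}$ and using
the symmetry of $U$, we get pointwise
\[
\norm{S_{k+1}}^2=\inner{U,(M^2)^{\otimes p}U}
\le\big(1+\mathcal{O}(\eta^2)\big)\norm{U}^2-2p\eta\sum_I\inner{U_I,\nabla^2f\,U_I}.
\]
Each $U_I$ is bounded and $C^1$ with bounded derivative. By cutoff and
mollification, the inequality defining $\Gamma_\theta$ extends to such fields.
It reads
\[
\norm{\nabla U_I}_{\theta f}^2+\frac p\theta\int\inner{U_I,\nabla^2f\,U_I}e^{-\theta f}
\ge\Gamma_\theta\norm{U_I}_{\theta f}^2 .
\]
With $A=1-2\theta\Gamma_\theta\eta+\mathcal{O}(\eta^2)$, the last two displays give
\[
\norm{S_{k+1}}_{\theta f}^2\le A\norm{U}_{\theta f}^2+2\theta\eta\norm{\nabla U}_{\theta f}^2 .
\]
For small $\eta$ we have $\theta\le A/(1+\eta L)^2$. Combining with
\eqref{eq:smooth} and iterating, we get
\begin{equation}\label{eq:decay}
\norm{S_k}_{\theta f}\le
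\exp\Big(-\big(\theta\Gamma_\theta-2(1-\theta)Ld-o(1)\big)k\eta\Big)\norm{S_0}_{\theta f}.
\end{equation}

(a) Choose $\theta$ close to $1$, and then $\eta$ small, so that the rate in
\eqref{eq:decay} exceeds $\gamma'$ and $\eta L<1$. Let $q(x,y)$ be the Gaussian
transition density of LMC. By \eqref{eq:recursion} and the Cauchy--Schwarz
inequality,
\[
\norm{S_{k+1}(x)}\le(1+\eta L)^p\Big(\int q(x,y)^2e^{\theta f(y)}dy\Big)^{1/2}\norm{S_k}_{\theta f}.
\]
The integral is locally bounded in $x$ because $\eta L<1$. Since
$\E_x\norm{J_kv}^p\le\norm{S_k(x)}\norm{v}^p$, the claim follows from
\eqref{eq:segment}.

(b) Let $F_t(x)=\sup_{\norm{v}=1}\E_x\norm{J_tv}^p$. We take $\eta=t/k$ and
$k\to\infty$ in \eqref{eq:decay}, using Lemma~\ref{lem:euler} and Fatou's lemma.
Letting $\theta\uparrow1$ then gives \eqref{eq:L2}. Since
$\norm{J_s}_{\rm op}\le e^{Ls}$, we have $F_s\le e^p$ for $s\le1/L$. The Markov
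property and Lemma~\ref{lem:harnack} give
\[
F_{t+1/L}(x)\le e^p\,\E_xF_t(z_{1/L})
\le e^pd^{p/4}e^{-\gamma t}\Big(\int e^{-2L\norm{x-z}^2}\target(dz)\Big)^{-1/2}.
\]
We conclude by \eqref{eq:segment}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose first that $\nabla^2f$ is uniformly continuous. The potential $\theta f$
satisfies Assumption~\ref{as:pert} with constants $\theta m$ and $\theta G$.
Lemma~\ref{lem:coercive} therefore gives
$\liminf_{\theta\uparrow1}\Gamma(\theta f,p/\theta^2)\ge\gamma_p$, and
Lemma~\ref{lem:transfer} applies.

In general, let $f_\epsilon$ be the convolution of $f$ with a smooth even
probability density supported in the ball of radius $\epsilon$. It satisfies the
same assumption and has a Lipschitz Hessian. Moreover,
$|f_\epsilon-f|\le L\epsilon^2/2$ and
$\norm{\nabla f_\epsilon-\nabla f}\le L\epsilon$. As $\epsilon\to0$, the
prefactors \eqref{eq:prefactor} converge, and by Gr\"onwall's inequality so do
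the trajectories. This proves the claim for the diffusion.

For real $p\in[p_0,p_0+2]$ with $p_0$ even, H\"older's inequality gives the rate
obtained by linear interpolation between $\gamma_{p_0}$ and $\gamma_{p_0+2}$.
This rate is $\gamma_p-G^2(p-p_0)(p_0+2-p)\ge\gamma_p-G^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Assumption~\ref{as:pert} holds with $w(x)=mx$. Put $a=p-\frac12$, and note that
the hypothesis implies $aG^2>m$. Let $\phi(x)=\sqrt{aG}\,e^{-aG|x|}$, so that
$\int\phi^2=1$ and $\int\phi'^2=a^2G^2$. As $\epsilon\to0$, the function $m-f''$
converges weakly to a point mass of size $2G$ at the origin. Hence
\[
\int f''\phi^2\to m-2aG^2,\qquad
\int f'^2\phi^2\to\int(m|x|-G)^2\phi^2=G^2-\frac ma+\frac{m^2}{2a^2G^2}<G^2 .
\]
The integral in \eqref{eq:negative} thus converges to a number strictly smaller
than $am-a^2G^2+G^2/4\le0$. It is negative for small $\epsilon$, and stays
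negative when $\phi$ is cut off far from the origin. Lemma~\ref{lem:unstable}
completes the proof.
\end{proof}

\subsection{Proofs under strong dissipativity}

\begin{proof}[Proof of Lemma~\ref{lem:monotone}]
Let $g(x)=\nabla f(x)-mx$, so that
\begin{equation}\label{eq:gbounds}
-b\le\inner{x-y,g(x)-g(y)}\le(L-m)\norm{x-y}^2 .
\end{equation}
Let $\mathcal H$ be a Hilbert space with an orthonormal family
$(e_x)_{x\in\R^d}$. By the first inequality in \eqref{eq:gbounds}, the map
\[
\big(x+g(x),\sqrt{2b}\,e_x\big)\mapsto x-g(x)
\]
is well defined and $1$-Lipschitz on a subset of $\R^d\oplus\mathcal H$. We
extend it by Lemma~\ref{lem:kirszbraun} and restrict it to $\R^d\oplus\{0\}$.
This gives a $1$-Lipschitz map $N:\R^d\to\R^d$ with
\[
\norm{N(z)-x+g(x)}^2\le\norm{z-x-g(x)}^2+2b\quad\text{for all }x,z.
\]
Put $Y(z)=\frac12(z+N(z))$ and $V(z)=\frac12(z-N(z))$. The two properties of $N$
become
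\begin{equation}\label{eq:minty}
\inner{Y(z)-Y(z'),V(z)-V(z')}\ge0,\qquad \inner{x-Y(z),g(x)-V(z)}\ge-b/2 .
\end{equation}
Take $x=Y(z)+v$ and use the second inequality in \eqref{eq:gbounds}. We obtain
$\inner{v,g(Y(z))-V(z)}+(L-m)\norm{v}^2\ge-b/2$ for all $v$. Optimizing over $v$
gives
\begin{equation}\label{eq:close}
\norm{g(Y(z))-V(z)}^2\le2b(L-m).
\end{equation}

We claim that $Y$ is onto. Given $y$ and $\epsilon>0$, the contraction
$z\mapsto(2y-N(z))/(1+2\epsilon)$ has a fixed point $z_\epsilon$, which
satisfies $Y(z_\epsilon)+\epsilon z_\epsilon=y$. As $N$ is $1$-Lipschitz,
$\inner{z_\epsilon,Y(z_\epsilon)-Y(0)}\ge0$, and so
$\epsilon\norm{z_\epsilon}\le\norm{y-Y(0)}$. Thus $Y(z_\epsilon)$ stays bounded.
By \eqref{eq:close}, so does $z_\epsilon=Y(z_\epsilon)+V(z_\epsilon)$. Any limit
point as $\epsilon\to0$ solves $Y(z)=y$.

For each $y$, choose such a $z$ and set $w(y)=V(z)+my$.
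Assumption~\ref{as:pert} follows from \eqref{eq:minty} and \eqref{eq:close}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:diss}]
Part (i) follows from Theorem~\ref{thm:main} and Lemma~\ref{lem:monotone}. It
also implies (ii) when $b=0$.

For (ii) with $b>0$, we may assume that the Hessian is uniformly continuous, by
mollifying as in the proof of Theorem~\ref{thm:main}. By
Lemma~\ref{lem:entropic}, the hypotheses \eqref{eq:relative} hold with $\mu=m/2$
and $\epsilon=C_1b\ell(d+\ell)$. They also hold for $\theta f$, with
$\mu=\theta m/2$ and the same $\epsilon$. Take $c=1/(5C_1)$. Then
$\epsilon\le1/10$, and $3\epsilon p/\theta^2\le1$ for $\theta$ close to $1$.
Lemma~\ref{lem:compare} gives $\Gamma(\theta f,p/\theta^2)\ge pm/(8\theta)$, and
Lemma~\ref{lem:transfer} applies.

For the converse, let $G=\sqrt{mb}$, $\epsilon=G/(10m)$ and
$f(x)=mx^2-G\sqrt{x^2+\epsilon^2}$. Then $-8m\le f''\le2m$, and
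Assumption~\ref{as:diss} holds with constants $L=8m$, $m$ and $b$ by
\eqref{eq:convert}. On $[-\epsilon,\epsilon]$ we have
$f''\le2m-10m/2^{3/2}\le-\frac32m$ and $|f'|\le G$. Let
$\phi(x)=\cos(\pi x/(2\epsilon))$ on this interval and $\phi=0$ elsewhere. The
integral in \eqref{eq:negative} is at most
\[
m\Big(\frac{25\pi^2}b+\frac b4-\frac32\big(p-\tfrac12\big)\Big)\int\phi^2 ,
\]
which is negative for $b\le1$ and $p\ge170/b$. We conclude by
Lemma~\ref{lem:unstable}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:explicit}]
Let $n=\lfloor m/(100L^2\eta)\rfloor\ge1$, $T=n\eta$ and $\epsilon=e^{LT}-1$. Then
\begin{equation}\label{eq:block}
\frac1{200\kappa}\le LT\le\frac1{100\kappa},\qquad
\epsilon\le1.01\,LT,\qquad L\epsilon\le\frac m{99}.
\end{equation}
Write $\Delta_k=x_k-x_k'$. The vector $v=\Delta_1$ is determined by $x_0$ and
$x_0'$. We will show that
\begin{equation}\label{eq:oneblock}
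\E\norm{\Delta_{n+1}}^2\le(1-mT)\norm{v}^2 .
\end{equation}
By the Markov property, this gives
$\E\norm{\Delta_{jn+1}}^2\le e^{-mjT}\norm{\Delta_1}^2$. Any single step
multiplies $\norm{\Delta_k}$ by at most $1+\eta L$. Hence
$\E\norm{\Delta_k}^2\le e^{(2L+m)T}e^{-mk\eta}\norm{\Delta_0}^2$, which proves
the theorem.

To prove \eqref{eq:oneblock}, assume $v\ne0$ and let $e=v/\norm{v}$. The average
$f_v=\int_0^1f(\cdot+sv)\,ds$ satisfies Assumption~\ref{as:diss}. Its derivative
$\psi=\partial_ef_v=(f(\cdot+v)-f)/\norm{v}$ is $C^1$, with
$\norm{\nabla\psi}\le L$. For $1\le k\le n+1$ we have
$\norm{\Delta_k-v}\le\epsilon\norm{v}$, and therefore
\[
\inner{v,\nabla f(x_k)-\nabla f(x_k')}\ge\norm{v}^2\big(\partial_e\psi(x_k')-L\epsilon\big).
\]
Expanding the square of
$\Delta_{n+1}=v-\eta\sum_{k=1}^n(\nabla f(x_k)-\nabla f(x_k'))$, we get
\begin{equation}\label{eq:expand}
\frac{\norm{\Delta_{n+1}}^2}{\norm{v}^2}\le
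1+\epsilon^2+2L\epsilon T-2\eta\sum_{k=1}^n\partial_e\psi(x_k').
\end{equation}

Fix $1\le k\le n$, and let $\sigma=\sqrt{2k\eta}$ and
$\xi=k^{-1/2}\sum_{j<k}\inner{e,W_j}$. The standard Gaussian variable $\xi$ is
independent of the vectors $W_j-k^{-1/2}\xi e$, $j<k$. We condition on these
vectors, and write $x_k'=X(\xi)$. Changing $\xi$ adds the same shift in each of
the $k$ steps, so the discrete Gr\"onwall inequality gives
\begin{equation}\label{eq:straight}
\norm{X(\xi)-X(\xi')-\sigma(\xi-\xi')e}\le\epsilon\sigma|\xi-\xi'| .
\end{equation}
By \eqref{eq:straight} and Gaussian integration by parts,
\[
\sigma\,\E\,\partial_e\psi(X(\xi))+\sigma L\epsilon\ \ge\ \E\,(\psi\circ X)'(\xi)
=\tfrac12\E\big[\xi\big(\psi(X(\xi))-\psi(X(-\xi))\big)\big].
\]
Next, apply Assumption~\ref{as:diss} for $f_v$ to the points $X(\pm\xi)$. With
\eqref{eq:straight}, this yields
\begin{align*}
2\sigma\xi\big(\psi(X(\xi))-\psi(X(-\xi))\big)
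&\ge4\sigma^2\xi^2\big(m(1-\epsilon)^2-L\epsilon(1+\epsilon)\big)-b\\
&\ge4\sigma^2\xi^2(m-4L\epsilon)-b .
\end{align*}
Together with the trivial bound $\partial_e\psi\ge-L\ge m-2L$, we obtain
\[
\E\,\partial_e\psi(x_k')\ge m-5L\epsilon-\min\Big\{2L,\frac b{8k\eta}\Big\}.
\]
We insert this in \eqref{eq:expand}, and bound $\eta$ times the sum of the
minima by $\int_0^T\min\{2L,b/(8t)\}\,dt$:
\[
\frac{\E\norm{\Delta_{n+1}}^2}{\norm{v}^2}\le1-2mT+12L\epsilon T+\epsilon^2
+\frac b4\Big(1+\log_+\frac{16LT}b\Big).
\]
By \eqref{eq:block}, $12L\epsilon T+\epsilon^2\le0.14\,mT$. The last term is
increasing in $b$, so it is at most
\[
\frac{1+\log(64\kappa\ell)}{1600\kappa^2\ell}\le\frac{4.1}{1600\kappa^2}\le0.52\,mT,
\]
where we used $\ell\ge\log4$ and $mT\ge1/(200\kappa^2)$. This proves
\eqref{eq:oneblock}.
\end{proof}

\section{Main Technical Lemmas}
The first lemma shows that one step of LMC barely increases the weight
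$e^{-\theta f}$.

\begin{lemma}\label{lem:weight}
Let $\nabla^2f$ be uniformly continuous with $\norm{\nabla^2f}_{\rm op}\le L$,
and fix $\theta\in(0,1)$. As $\eta\to0$, uniformly over measurable $F\ge0$,
\[
\int PF\,e^{-\theta f}\le\big(1+4(1-\theta)Ld\,\eta+o(\eta)\big)\int F\,e^{-\theta f}.
\]
\end{lemma}
\begin{proof}
It suffices to bound, uniformly in $y$, the integral
\[
I(y)=(4\pi\eta)^{-d/2}\int\exp\Big(\theta f(y)-\theta f(x)-\frac{\norm{y-x+\eta\nabla f(x)}^2}{4\eta}\Big)dx .
\]
Write $z=x-y$, $g=\nabla f(y)$, $D=\nabla f(x)-g$, $R=f(x)-f(y)-\inner{g,z}$ and
$\vartheta=\theta(1-\theta)$. Dropping the term $-\eta\norm{D}^2/4$ and
completing the square, we see that the exponent is at most
\[
-\frac{\norm{z-(1-2\theta)\eta g}^2}{4\eta}-\vartheta\eta\norm{g}^2
+\Big(\tfrac12\inner{z,D}-\theta R\Big)-\frac\eta2\inner{g,D}.
\]
Let $\varpi\le2L$ be the modulus of continuity of $\nabla^2f$ in operator norm. Since
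\[
\tfrac12\inner{z,D}-R=\int_0^1\big(s-\tfrac12\big)\inner{z,(\nabla^2f(y+sz)-\nabla^2f(y))z}\,ds,
\]
we have $\frac12\inner{z,D}-\theta R\le\omega(\norm{z})$, where
$\omega(s)=\big(\frac14\varpi(s)+\frac12(1-\theta)L\big)s^2$ is increasing and
at most $Ls^2$. Substitute $z=\sqrt{2\eta}\,W+(1-2\theta)\eta g$. Then
$\norm{z}\le\sqrt{2\eta}\norm{W}+\eta\norm{g}$, which gives
\begin{align*}
\omega(\norm{z})&\le\omega\big(\sqrt{8\eta}\norm{W}\big)+4L\eta^2\norm{g}^2,\\
\frac\eta2|\inner{g,D}|&\le\frac{\vartheta\eta+L\eta^2}2\norm{g}^2+\frac{\eta^2L^2}{4\vartheta}\norm{W}^2 .
\end{align*}
If $9L\eta\le\vartheta$, the total coefficient of $\norm{g}^2$ is nonpositive.
For a standard Gaussian $W$, we conclude that
\[
I(y)\le\E\exp\Big(\omega\big(\sqrt{8\eta}\norm{W}\big)+\frac{\eta^2L^2}{4\vartheta}\norm{W}^2\Big)
=1+4(1-\theta)Ld\,\eta+o(\eta),
\]
by dominated convergence and $\varpi(0+)=0$.
\end{proof}

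The next lemma is the source of both counterexamples.

\begin{lemma}\label{lem:unstable}
Let $d=1$ and $p\ge1$. Let $f$ be smooth, satisfy Assumption~\ref{as:diss}, and
have a bounded third derivative. Suppose that some compactly supported Lipschitz
function $\phi\ge0$ satisfies
\begin{equation}\label{eq:negative}
\int\phi'^2+\Big(\tfrac14f'^2+\big(p-\tfrac12\big)f''\Big)\phi^2\ dx<0 .
\end{equation}
Then $\Con(p,0)$ fails for the diffusion, and for LMC with all sufficiently
small $\eta$.
\end{lemma}
\begin{proof}
Let $u=\phi e^{f/2}$, scaled so that $\max u=1$, and let $K$ be its support.
Integration by parts shows that the integral in \eqref{eq:negative} is a
positive multiple of $\int(u'^2+pf''u^2)\,d\target$. By the Feynman--Kac
formula, this is the quadratic form of the self-adjoint semigroup
\[
T_tu(x)=\E_x\Big[e^{-p\int_0^tf''(z_s)ds}u(z_t)\Big]=\E_x\big[J_t^p\,u(z_t)\big]
\]
on $L^2(\target)$. The spectral theorem and Jensen's inequality then give
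$\int u\,T_tu\,d\target\to\infty$. The transition density at time $1$ is
continuous and positive, and $J_1\ge e^{-L}$. Hence
$T_{t+1}u\ge c\int u\,T_tu\,d\target$ on $K$, for some $c>0$ independent of $t$.
We can thus fix $t_0$ with $T_{t_0}u\ge3$ on $K$.

It follows that $T_{t_0}u\ge3u$ everywhere, and by iteration
$\E_xJ_{jt_0}^p\ge3^ju(x)$. For LMC, let $n=\lceil t_0/\eta\rceil$. For small
$\eta$ we have $J_n>0$, and Lemma~\ref{lem:euler} gives $\E_x[J_n^pu(x_n)]\ge2$
on $K$. Hence $\E_xJ_{jn}^p\ge2^ju(x)$. On the other hand, dividing
\eqref{eq:contract} by $|x-y|^p$ and letting $y\to x$ shows that $\Con(p,0)$
would make these moments bounded in $j$.
\end{proof}

The last two lemmas give Theorem~\ref{thm:diss}(ii). They measure the
perturbation against the local curvature of a convex function.

\begin{lemma}\label{lem:compare}
Let $f=f_0+h$ with $f_0,h\in C^2$, and suppose that for some $\mu>0$ and
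$0<\epsilon\le1/10$,
\begin{equation}\label{eq:relative}
\nabla^2f_0\succeq\mu\id,\qquad \osc h\le\epsilon,\qquad
\nabla h\,\nabla h^\top\preceq\epsilon\,\nabla^2f_0 .
\end{equation}
Then $\Gamma(f,p)\ge p\mu/4$ whenever $0<p\le1/(3\epsilon)$.
\end{lemma}
\begin{proof}
After moving a constant from $h$ to $f_0$, we have
$e^{-f_0}\le e^{-f}\le e^\epsilon e^{-f_0}$. Since
$\delta_fu=\delta_{f_0}u+\inner{\nabla h,u}$,
\[
(\delta_fu)^2\ge(1-2\epsilon)(\delta_{f_0}u)^2-\frac{\inner{\nabla h,u}^2}{2\epsilon}
\ge(1-2\epsilon)(\delta_{f_0}u)^2-\tfrac12\inner{u,\nabla^2f_0\,u}.
\]
We apply Lemma~\ref{lem:bochner} first to $f$ and then to $f_0$:
\begin{align*}
\norm{\nabla u}_f^2+Q_f(u)
&\ge\norm{\delta_fu}_{f_0}^2+\tfrac12\norm{\nabla u-\nabla u^\top}_{f_0}^2\\
&\ge(1-2\epsilon)\norm{\nabla u}_{f_0}^2+\big(\tfrac12-2\epsilon\big)Q_{f_0}(u)
\ \ge\ (1-3\epsilon)\norm{\nabla u}_f^2+\frac\mu4\norm{u}_f^2 .
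\end{align*}
Thus $Q_f(u)\ge\frac\mu4\norm{u}_f^2-3\epsilon\norm{\nabla u}_f^2$, and the
claim follows.
\end{proof}

\begin{lemma}\label{lem:entropic}
Let $f\in C^2$ satisfy Assumption~\ref{as:diss} with $b>0$. Then $f=f_0+h$ with
$f_0$ smooth, where \eqref{eq:relative} holds with $\mu=m/2$ and
$\epsilon=C_1b\ell(d+\ell)$ for an absolute constant $C_1$.
\end{lemma}
\begin{proof}
Let $\sigma=b\ell$. For a unit vector $e$ and $s>0$,
\[
\inner{e,\nabla f(x+se)-\nabla f(x)}-\tfrac12ms\ge\max\big\{-\tfrac32Ls,\ \tfrac12ms-b/s\big\}.
\]
We use the first bound up to $s=\sqrt{b/L}$, and note that the second is
nonnegative beyond $\sqrt{2b/m}$. The negative part of the left side therefore
has integral at most $\frac34b+\frac b2\log(2\kappa)\le\sigma$. Consequently,
the $\frac m2$-strongly convex function
\[
\bar f(y)=\sup_x\Big\{f(x)+\inner{\nabla f(x),y-x}+\frac m4\norm{y-x}^2\Big\}
\]
satisfies $f\le\bar f\le f+\sigma$.

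Let $\tau=\sigma/d$, and let $f_0$ be the Legendre transform of
\[
A(\xi)=\tau\log\int e^{(\inner{\xi,y}-\bar f(y))/\tau}dy .
\]
The function $A$ is smooth and superlinear, with a positive definite Hessian.
Hence $f_0$ is smooth, and $\nabla f_0$ is the inverse of $\nabla A$. Put
$h=f-f_0$. Fix $x$, let $\xi=\nabla f_0(x)$ and $V=\bar f-\inner{\xi,\cdot}$,
and let $Y$ have density proportional to $e^{-V/\tau}$. Differentiating $A$
gives $\E Y=x$ and $\nabla^2f_0(x)=\tau\Cov(Y)^{-1}$. By
Lemma~\ref{lem:logconcave}, $\nabla^2f_0\succeq\frac m2\id$. If $y_*$ minimizes
$V$, then convexity and integration by parts give
\begin{equation}\label{eq:energy}
0\le V(x)-V(y_*)\le\E V(Y)-V(y_*)\le\E\inner{\nabla V(Y),Y-y_*}=\tau d=\sigma .
\end{equation}

To bound the gradient of $h$, consider the centered log-concave variable
$\zeta=\inner{\nabla h(x),Y-x}$. Since $\nabla h(x)=\nabla f(x)-\xi$, the
definition of $\bar f$ gives
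\[
\zeta\le V(Y)-V(x)+\bar f(x)-f(x)\le V(Y)-V(y_*)+\sigma .
\]
By \eqref{eq:energy}, $\E|\zeta|=2\E\zeta_+\le4\sigma$.
Lemma~\ref{lem:logconcave} now yields
\[
\inner{\nabla h,(\nabla^2f_0)^{-1}\nabla h}(x)=\E\zeta^2/\tau\le16C_0\,\sigma d ,
\]
that is, $\nabla h\nabla h^\top\preceq16C_0\,b\ell d\,\nabla^2f_0$.

To bound the oscillation, note that
$\bar f(x)-f_0(x)=\tau\log\int e^{-(V(y)-V(x))/\tau}dy$, and that
\[
\frac m4\norm{y-y_*}^2-\sigma\le V(y)-V(x)\le\sigma+\inner{\nabla h(x),y-x}+\frac L2\norm{y-x}^2 .
\]
The linear term on the right only increases the corresponding Gaussian integral, so
\[
-\sigma+\frac\sigma2\log\frac{2\pi\tau}L\le\bar f(x)-f_0(x)\le\sigma+\frac\sigma2\log\frac{4\pi\tau}m .
\]
Therefore $\osc h\le3\sigma+\frac\sigma2\log(2\kappa)\le3b\ell^2$.
\end{proof}

\section{Useful Lemmas}

\begin{lemma}[From \cite{Wan97}]\label{lem:harnack}
If $f$ is smooth with $\nabla^2f\succeq-L\id$, then for measurable $g\ge0$,
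\[
\big(\E_xg(z_t)\big)^2\le\E_y\big[g(z_t)^2\big]\exp\Big(\frac{L\norm{x-y}^2}{1-e^{-2Lt}}\Big).
\]
Taking $t=1/L$, dividing by the exponential and integrating in $y$ gives
\[
\big(\E_xg(z_{1/L})\big)^2\int e^{-2L\nor m{x-y}^2}\target(dy)\le\int g^2\,d\target .
\]
By mollification, the same holds for $f$ with an $L$-Lipschitz gradient and
bounded continuous $g\ge0$.
\end{lemma}

\begin{lemma}[Kirszbraun's theorem, see \cite{Val45}]\label{lem:kirszbraun}
A $1$-Lipschitz map from a subset of a Hilbert space into a Hilbert space has a
$1$-Lipschitz extension to the whole space.
\end{lemma}

\begin{lemma}[From \cite{BL76,Bor74}]\label{lem:logconcave}
If $Y$ has density $e^{-V}$ with $V$ being $\mu$-strongly convex, then
$\Cov(Y)\preceq\mu^{-1}\id$. Affine images of $Y$ are log-concave, and every
real log-concave variable $\zeta$ satisfies $\E\zeta^2\le C_0(\E|\zeta|)^2$ for
an absolute constant $C_0$.
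\end{lemma}

\begin{lemma}\label{lem:euler}
Let $f\in C^2$ have a bounded Hessian, and drive LMC by the increments of $B$.
If $\eta\to0$ and $k\eta\to t$, then almost surely $(x_k,J_k)\to(z_t,J_t)$,
uniformly over initial points in a compact set. Moreover,
$\norm{J_k}_{\rm op}\le e^{Lk\eta}$.
\end{lemma}
\begin{proof}
For a fixed Brownian path, Gr\"onwall's inequality gives uniform convergence of
the trajectories on bounded time intervals. They stay in a compact set, on which
$\nabla^2f$ is uniformly continuous. A second application of Gr\"onwall's
inequality gives convergence of the Jacobians. The last claim follows from
$\norm{M}_{\rm op}\le1+\eta L$.
\end{proof}

\end{document}
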